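# Sharp Finite-Time Bounds for Temporal Difference Learning with Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning is routinely combined with experience replay, yet the known guarantees for the combination are far weaker than those for TD-learning alone. With step-size $\alpha$, mini-batch size $L$ and buffer size $N$, Lim and Lee (2024) obtained a non-vanishing error of order $L^{-1/4}+N^{-1/4}$. We analyze the same tabular on-policy algorithm along a single Markov trajectory. Up to logarithms, a transient and a second-order term, the sup-norm error of its final iterate is at most
$$R_{\max}H\sqrt{\frac{\alpha}{L}+\min\Big\{\alpha,\frac{H}{\mu_{\min}N}\Big\}},$$
where $R_{\max}$ bounds the rewards, $H$ is the effective horizon and $\mu_{\min}$ is the smallest stationary probability. We prove a matching lower bound. For the averaged iterate, the non-vanishing error does not depend on $L$ and has order $\min\{\alpha,1/N\}$, which is also tight. Consequently, the algorithm attains the minimax sample complexity over the whole range of accuracies. For $N=1$, which is ordinary TD-learning, we extend the optimal rate from accuracies below $R_{\max}$ to the whole range.

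## 1 Introduction

Since the deep Q-network of Mnih et al. (2015), value-based reinforcement learning has rested on two ingredients. The first is the TD update of Sutton (1988). The second is experience replay (Lin, 1992), in which recent transitions are stored and reused in random mini-batches.

The first ingredient now has a precise finite-time theory. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. For rewards bounded by one and $\epsilon\le1$, Peng (2026) showed that tabular TD-learning reaches sup-norm accuracy $\epsilon$ from $\tilde O(H^3/(\mu_{\min}\epsilon^2))$ transitions plus a hitting time, and that this is minimax optimal.

Much less is known once replay is added. Lim and Lee (2024) gave a finite-time analysis for a first-in-first-out buffer with uniform sampling. Their sample complexity grows as $\epsilon^{-4}$, with high powers of the problem size, and their bounds are small only when both the buffer and the mini-batch are large.

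This paper determines how the error of that algorithm depends on its three parameters. The contributions are as follows.

1. **Averaged iterate.** The non-vanishing error is linear in $\min\{\alpha,1/N\}$ and free of $L$ (Theorem 3.5). The choice $\alpha=1/2$, $L=1$, with a buffer as long as the run, is minimax optimal and uses no knowledge of the model.
2. **Final iterate.** The leading error term is the one displayed in the abstract, for all $\alpha$, $N$, $L$ and every initial distribution (Theorem 3.7).
3. **No replay.** For $N=1$ the bound has no second-order term. This extends the on-policy rate of Peng (2026) from $\epsilon\le1$ to all $\epsilon\le H$.
4. **Lower bounds.** The leading term for the final iterate is optimal in all of $\alpha,L,N,H,\mu_{\min}$. The non-vanishing term for the averaged iterate is optimal in $\alpha$ and $N$ (Theorem 3.9).

### 1.1 Related works

**Experience replay.** The closest work is Lim and Lee (2024). We keep their algorithm and their division of the noise into a mini-batch part and a buffer part. The analyses differ in three ways.

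1. They propagate the error with the mean system matrix. We use the random matrix of the current buffer, so the mini-batch noise is a martingale given the trajectory.
2. They bound the noise in norm at each step. We keep the cancellation between steps.
3. We control the bias caused by reusing data, by deleting short blocks of the trajectory.

Di-Castro et al. (2022) study uniform replay asymptotically. Szlak and Shamir (2021) analyze Q-learning that alternates online and replayed updates. Other guarantees concern modified sampling rules: buffers separated by gaps (Nagaraj et al., 2020), reverse replay (Agarwal et al., 2022) and multiscale replay (Nakul et al., 2026).

**Non-asymptotic analysis of TD-learning.** Bhandari et al. (2018) and Srikant and Ying (2019) treat linear function approximation with Markovian data. Huo et al. (2023) show that such data cause a bias proportional to the step-size, which averaging does not remove. In the tabular case, the sup-norm bounds of Li et al. (2022, 2024) were improved by Peng (2026), who also covers off-policy data and decreasing step-sizes. These works do not treat replay.

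**Proof techniques.** Peng (2026) also works with exact random propagation weights in reverse time, and converts an expected-variance bound into an exponential tail. Our variance bounds are pathwise forms of the total variance argument of Sobel (1982) and Azar et al. (2013). Comparison with the full-batch recursion is familiar from multi-pass stochastic gradient methods (Lin and Rosasco, 2017). Block deletion adapts the stability argument of Bousquet and Elisseeff (2002). The correction of a Lyapunov function by a Poisson equation, used in Appendix A.7, is classical (Benveniste et al., 1990).

## 2 Preliminaries

### 2.1 Markov chain

Let $P$ be an irreducible and aperiodic transition matrix on a finite set $\mathcal S$. Let $\mu$ be its stationary distribution and $\mu_{\min}=\min_s\mu(s)$, so that $|\mathcal S|\le1/\mu_{\min}$.

The mixing time $t^{\rm mix}$ is the least $k\ge1$ for which every row of $P^k$ is within total variation distance $1/4$ of $\mu$. It satisfies (Levin and Peres, 2017, Section 4.5)
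$$|P^u(s,s')-\mu(s')|\le2^{-j}\qquad\text{for }u\ge j\,t^{\rm mix}.\tag{1}$$

Let $h(y,s)$ be the expected time to reach $s$ from $y$, with $h(s,s)=0$, and let $t^{\rm hit}=\max_{y,s}h(y,s)$. A first-step decomposition and Kac's return time formula give
$$\sum_{y'}P(y,y')h(y',s)=h(y,s)-1+\frac{1\{y=s\}}{\mu(s)}.\tag{2}$$

### 2.2 Markov decision process

Fix a Markov decision process with discount factor $\gamma\in[0,1)$ and rewards bounded in absolute value by $R_{\max}$. Fix a policy $\pi$ whose state chain has transition matrix $P$. Put $H=1/(1-\gamma)$ and $V_{\max}=R_{\max}H$.

We observe one trajectory $O_i=(s_i,r_{i+1},s_{i+1})$, $i\ge-N$. The law of $s_{-N}$ is arbitrary.

### 2.3 Temporal difference learning

The goal is to estimate $V^\pi(s)=\mathbb E[\sum_{k\ge0}\gamma^kr_{k+1}\mid s_0=s]$. For $V\in\mathbb R^{\mathcal S}$, define
$$d_i(V)=r_{i+1}+\gamma V(s_{i+1})-V(s_i),\qquad\xi_i=d_i(V^\pi).$$
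By the Bellman equation, $\xi_i$ has mean zero given the history up to $s_i$. Ordinary TD-learning is the recursion $V_{t+1}=V_t+\alpha d_t(V_t)e_{s_t}$, where $e_s$ is the $s$-th coordinate vector.

## 3 Main results

### 3.1 TD-learning with experience replay

We identify the buffer at step $t$ with the index set $B_t=\{t-N+1,\dots,t\}$.

> **Algorithm 1** (Lim and Lee, 2024). Choose $\alpha\in(0,1]$ and $V_0$ with $\|V_0\|_\infty\le V_{\max}$. Collect $O_{-N},\dots,O_{-1}$. For $t=0,\dots,T-1$:
>
> 1. Observe $O_t$.
> 2. Draw $I_{t,1},\dots,I_{t,L}$ uniformly from $B_t$, independently of each other and of everything else.
> 3. Set $V_{t+1}=V_t+\frac\alpha L\sum_{j=1}^Ld_{I_{t,j}}(V_t)\,e_{s_{I_{t,j}}}$.

For a failure probability $\delta\in(0,1)$ and integers $j\ge1$, define
$$m=\frac H{\alpha\mu_{\min}},\qquad\beta_j=\min\Big\{\alpha,\frac H{\mu_{\min}\,j}\Big\},\qquad\Lambda=H+t^{\rm mix},\qquad\iota=\log\frac{4(N+T)H}{\mu_{\min}\delta}.$$
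Here $m$ is the time over which the recursion forgets its past, and $\beta_N$ acts as the effective step-size under replay. The letters $C$ and $c$ denote positive universal constants.

In all lemmas and proofs, the rewards are scaled so that $V_{\max}=1$.

**Lemma 3.1.** We have $\|V_t\|_\infty\le1$ for all $t$. Moreover, if $\|V\|_\infty\le1$ and $\psi(s)=1-V(s)^2$, then
$$d_i(V)^2+2V(s_i)d_i(V)\le\psi(s_i)-\gamma\psi(s_{i+1}).\tag{3}$$

The first statement is due to Lim and Lee (2024). Both are proved in Appendix A.3.

### 3.2 Analysis framework

Define
$$\Delta_t(V)=\frac1N\sum_{i\in B_t}d_i(V)e_{s_i},\qquad A_t=I-\frac\alpha N\sum_{i\in B_t}e_{s_i}(e_{s_i}-\gamma e_{s_{i+1}})^\top,$$
and let $\Gamma_{k,t}=A_{k-1}\cdots A_t$, with $\Gamma_{t,t}=I$. These matrices are nonnegative, have row sums at most one, and depend only on the trajectory. With the mini-batch noise $w_t=(V_{t+1}-V_t)/\alpha-\Delta_t(V_t)$, we have
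$$V_{t+1}-V^\pi=A_t(V_t-V^\pi)+\alpha w_t+\alpha\Delta_t(V^\pi).$$

To treat both iterates at once, fix $1\le K\le T$ and set
$$\mathcal K=\{T-K+1,\dots,T\},\qquad\bar V=\frac1K\sum_{k\in\mathcal K}V_k.$$
For a fixed state $x$, define the weights
$$p_t=\frac1K\sum_{k\in\mathcal K,\,k>t}\Gamma_{k,t+1}^\top e_x\quad(0\le t<T),\qquad\bar p_i=\frac\alpha N\sum_{t=i}^{i+N-1}p_t,\qquad q_i=\bar p_i(s_i),$$
with $p_t=0$ for all other $t$. Thus $q_i$ is the total weight that transition $i$ receives during its stay in the buffer. Unrolling the recursion gives
$$\bar V(x)-V^\pi(x)=\frac1K\sum_{k\in\mathcal K}[\Gamma_{k,0}(V_0-V^\pi)](x)+\underbrace{\alpha\sum_tp_t^\top w_t}_{Z}+\underbrace{\sum_iq_i\xi_i}_{X}.\tag{4}$$

**Lemma 3.2.** For every trajectory, all vectors $y_t\in[0,1]^{\mathcal S}$ and all $0\le u<T$,
$$\sum_{t=u}^{T-1}p_t^\top(y_{t+1}-A_ty_t)\le1.\tag{5}$$
In particular, $\sum_iq_i\le H$ and $\sum_iq_i\big(\xi_i^2+2V^\pi(s_i)\xi_i\big)\le1$.

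See Appendix A.3 for the proof.

### 3.3 Bounds on noise

The mini-batch term $Z$ can be bounded without using any property of the chain.

**Lemma 3.3.** Suppose $\alpha\le L/2$, and let $\rho=\max_t\|p_t\|_\infty$ and $u>0$. Conditionally on the trajectory and $V_0$, we have $|Z|\le7u\sqrt{\alpha\rho/L}$ with probability at least $1-4e^{-u}$.

The term $X$ is harder, because $q_i$ depends on the trajectory on both sides of time $i$. We use two facts. The vectors $\bar p_i$ vary slowly in $i$, and they change little when a short block of data is deleted.

**Lemma 3.4.** Each statement below holds for all $x$ simultaneously, with probability at least $1-\delta/4$.

1) $|X|\le C\big(\iota^{3/2}\sqrt{\beta_{\max\{K,N\}}}+\iota^2\Lambda\beta_N\big)$.

2) If $N\ge C\iota^2t^{\rm mix}/\mu_{\min}$, then $|X|\le C\sqrt{\iota H/(\mu_{\min}N)}$.

The two lemmas are proved in Appendices A.4 and A.5.

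### 3.4 Averaged iterate convergence

**Theorem 3.5.** Suppose $\alpha\le L/2$, which is automatic for $L\ge2$. Each statement below holds with probability at least $1-\delta$.

1) For all $N$ and $1\le K\le T$,
$$\begin{aligned}\|\bar V-V^\pi\|_\infty\le{}&\frac{10m}Ke^{-(T-K)/(4m)}\|V_0-V^\pi\|_\infty\\&+CV_{\max}\Big(\underbrace{\iota\sqrt{\beta_K/L}}_{\text{mini-batch noise}}+\underbrace{\iota^{3/2}\sqrt{\beta_{\max\{K,N\}}}}_{\text{trajectory noise}}+\underbrace{\iota^2\Lambda\beta_N}_{\text{bias}}\Big).\end{aligned}$$

2) If $N\ge C\iota^2t^{\rm mix}/\mu_{\min}$, the last two terms in the parentheses can be replaced by $\sqrt{\iota H/(\mu_{\min}N)}$.

Since $\beta_K\le H/(\mu_{\min}K)$, averaging removes both noise terms. Only the bias remains.

**Corollary 3.6.** Take $\alpha=1/2$, $L=1$ and $K=T$. Suppose that either $N=T\ge C\iota^2t^{\rm mix}/\mu_{\min}$ or $N\ge\Lambda\sqrt{\iota HT/\mu_{\min}}$. Then, with probability at least $1-\delta$,
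$$\|\bar V-V^\pi\|_\infty\le CR_{\max}\sqrt{\frac{H^3\iota^3}{\mu_{\min}T}}.$$

Appendix A.6 contains both proofs.

### 3.5 Comparative analysis

For a fixed process, Theorem 3.5 of Lim and Lee (2024) leaves an error of order $L^{-1/4}+N^{-1/4}$ after averaging. Accuracy $\epsilon$ then calls for both $L$ and $N$ of order $\epsilon^{-4}$.

Corollary 3.6 needs only $L=1$, $N=\tilde O(\epsilon^{-1})$ and $T=\tilde O(\epsilon^{-2})$. By Theorem 3.9 below, a buffer of order $\epsilon^{-1}$ is also necessary at this step-size. In particular, the same step-size without replay leaves a constant bias.

To display the dependence on the process, put
$$n_\epsilon=\frac{R_{\max}^2H^3}{\mu_{\min}\epsilon^2},\qquad0<\epsilon\le V_{\max}.$$
With $N=T$, Corollary 3.6 reaches accuracy $\epsilon$ from $\tilde O(n_\epsilon+t^{\rm mix}/\mu_{\min})$ transitions, including those that fill the buffer. The only input to this choice of parameters is the sample budget.

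### 3.6 Final iterate convergence

**Theorem 3.7.** Let $\alpha\in(0,1]$ and $N,L,T\ge1$. Each statement below holds with probability at least $1-\delta$.

1) Without further conditions,
$$\|V_T-V^\pi\|_\infty\le2e^{-T/(4m)}\|V_0-V^\pi\|_\infty+CV_{\max}\Big(\iota\sqrt{\frac\alpha L}+\iota^{3/2}\sqrt{\beta_N}+\iota^2\Lambda\beta_N\Big).$$

2) If $N\ge C\iota^2t^{\rm mix}/\mu_{\min}$, then
$$\|V_T-V^\pi\|_\infty\le2e^{-T/(4m)}\|V_0-V^\pi\|_\infty+CV_{\max}\Big(\iota\sqrt{\frac\alpha L}+\sqrt{\frac{\iota H}{\mu_{\min}N}}\Big).$$

3) If $N=1$, then, even when $P$ is periodic,
$$\|V_T-V^\pi\|_\infty\le\sqrt{\frac{8|\mathcal S|}\delta}\exp\Big(-\frac T{128(m+t^{\rm hit})}\Big)\|V_0-V^\pi\|_\infty+CV_{\max}\sqrt{\alpha\iota}.$$

Statements 1) and 2) are proved in Appendix A.6. Statement 3) has a separate short proof in Appendix A.7, based on a potential that telescopes along the trajectory. Substitution gives the following sample complexities.

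**Corollary 3.8.** Let $0<\epsilon\le V_{\max}$. Either choice below gives $\|V_T-V^\pi\|_\infty\le\epsilon$ with probability at least $1-\delta$.

1) Any $L$, with $\alpha=\min\{1,cL\epsilon^2/(\iota V_{\max})^2\}$, $N=\tilde\Theta(n_\epsilon+t^{\rm mix}/\mu_{\min})$ and $T=\tilde\Theta(n_\epsilon/L+H/\mu_{\min})$.

2) $N=1$, with $\alpha=c\epsilon^2/(\iota V_{\max}^2)$ and $T=\tilde\Theta(n_\epsilon+t^{\rm hit})$.

The error never exceeds $2V_{\max}$. Each bound above therefore yields a mean squared bound at the additional cost $4\delta V_{\max}^2$.

The factor $\iota$ need not grow with $T$. The proofs allow $V_0$ to be an earlier iterate of the algorithm, so Theorem 3.7 can be applied to a final stretch of the run of fixed length.

### 3.7 Lower bounds

**Theorem 3.9.** Let $\alpha\le1/2$, $N,L\ge1$, $V_0=0$ and $s_{-N}\sim\mu$.

1) For every $\gamma\in[3/4,1)$ and $\mu_0\in(0,1/2]$, there is a two-state process with $\mu_{\min}=\mu_0$ and $t^{\rm mix}\le2H$ such that
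$$\limsup_{k\to\infty}\mathbb E\|V_k-V^\pi\|_\infty^2\ge cV_{\max}^2\Big(\frac\alpha L+\beta_N\Big).$$

2) There is a two-state process with $\gamma=0$, $t^{\rm mix}=1$ and $\mu_{\min}=1/2$ such that $\mathbb EV_k(1)-V^\pi(1)\ge cV_{\max}\beta_N$ for all $k>2/\alpha$.

The proof is in Appendix A.8. The bias in 2) has a fixed sign, so it survives averaging.

### 3.8 Comparative analysis

In squared Euclidean norm, the non-vanishing terms in Theorem 3.6 of Lim and Lee (2024) include
$$\frac{|\mathcal S|^2R_{\max}^2H^3}{\mu_{\min}}\Big(\frac1{\sqrt L}+|\mathcal S|^{3/2}|\mathcal A|\sqrt{\frac{t^{\rm mix}}N}\Big),$$
where $\mathcal A$ is the action set, and that theorem assumes a stationary start. In the same norm, our leading term is $\tilde O\big(|\mathcal S|R_{\max}^2H^2(\alpha/L+\beta_N)\big)$ from any start.

Theorems 3.7 and 3.9 agree up to logarithms in each of three regimes:

- $\beta_N\le\Lambda^{-2}$, which for small step-sizes covers every $N$ and $L$;
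- $N\ge\max\{m,C\iota^2t^{\rm mix}/\mu_{\min}\}$;
- $N=1$.

The buffer thus reduces the worst-case error of the final iterate only after its length exceeds the forgetting time $m$.

**Table 1.** Transitions sufficient for accuracy $\epsilon$, with $R_{\max}=1$ and logarithms omitted. The first row concerns the expected Euclidean error, and the others concern the sup norm. Passing to the Euclidean norm multiplies our first term by $\lvert\mathcal S\rvert$.

| Result | Replay | Transitions | Range |
|---|---|---|---|
| Lim and Lee (2024) | yes | $\lvert\mathcal S\rvert^7\lvert\mathcal A\rvert^2t^{\rm mix}H^6/(\alpha\mu_{\min}^4\epsilon^4)$ | |
| Li et al. (2024) | no | $H^4/(\mu_{\min}\epsilon^2)+Ht^{\rm mix}/\mu_{\min}$ | $\epsilon\le1$ |
| Li et al. (2022), variance-reduced | no | $H^3/(\mu_{\min}\epsilon^2)+Ht^{\rm mix}/\mu_{\min}$ | $\epsilon\le1$ |
| Peng (2026) | no | $H^3/(\mu_{\min}\epsilon^2)+t^{\rm hit}$ | $\epsilon\le1$ |
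| Corollaries 3.6 and 3.8(1) | yes | $H^3/(\mu_{\min}\epsilon^2)+t^{\rm mix}/\mu_{\min}$ | $\epsilon\le H$ |
| Corollary 3.8(2) | no | $H^3/(\mu_{\min}\epsilon^2)+t^{\rm hit}$ | $\epsilon\le H$ |

Peng (2026) uses the hitting time of the reversed chain. It is within a factor of two of $t^{\rm hit}$, because reversal preserves commute times. His bound for decreasing step-sizes has a term of order $H^3/(\mu_{\min}T)$, which dominates when $\epsilon>1$. Theorem 3.7(3) has no such term.

Peng also proves minimax lower bounds for the statistical term and the additive term. Appendix A.8 confirms that order $n_\epsilon$ transitions are necessary for every $\epsilon\le V_{\max}/40$.

## 4 Conclusion

We have identified the leading worst-case error of tabular TD-learning with uniform replay, and shown that the algorithm is minimax optimal at every accuracy. With averaging, a long buffer takes over the role of a small, tuned step-size.

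One gap remains. We do not know whether the term $\Lambda\beta_N$ in Theorem 3.7(1) is needed outside the three regimes of Section 3.8, nor whether the factor $\Lambda$ in Theorem 3.5 is optimal. The proofs use the nonnegativity of $A_t$, so function approximation will need other arguments.

## A Appendix

### A.1 Notations

Products and inequalities of vectors are entrywise. An interval is a set of consecutive integers. Recall that $V_{\max}=1$, so $|r_i|\le1/H$. Put
$$n=N+T,\qquad\mathcal I=\{-N+1,\dots,T-1\},\qquad\beta_*=\beta_{\max\{K,N\}},$$
$$\delta_0=e^{-10\iota},\qquad\tau=\lceil16\iota\rceil t^{\rm mix},\qquad\ell=\lceil C_1\iota\tau/\mu_{\min}\rceil,$$
where $C_1$ is a large universal constant. The vectors $\bar p_i$ vanish outside $\mathcal I$. By (1),
$$|P^u(s,s')/\mu(s')-1|\le\delta_0\qquad(u\ge\tau).\tag{6}$$

Let $N_t(s)$ be the number of $i\in B_t$ with $s_i=s$. For an interval $I$, let $\Xi_I=\sum_{i\in I}\xi_ie_{s_i}$. Let $\sigma^2(s)=\mathbb E[\xi_i^2\mid s_i=s]$, and define
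$$v_i=\xi_i^2+\sigma^2(s_i)+\frac1H,\qquad\chi_i=\sigma^2(s_i)-\xi_i^2-4V^\pi(s_i)\xi_i.$$
Since $|\xi_i|\le2$ and $\sigma^2\le1$, we have $1/H\le v_i\le6$ and $|\chi_i|\le\sigma(s_i)+6|\xi_i|\le7\sqrt{v_i}$. The $\chi_i$ are martingale differences, and
$$v_i=2\big(\xi_i^2+2V^\pi(s_i)\xi_i\big)+\chi_i+\frac1H.\tag{7}$$

### A.2 Technical lemmas

**Lemma A.1** (Freedman, 1975). Let $Z$ be a sum of martingale differences bounded in absolute value by $b$, with predictable quadratic variation $\langle Z\rangle$. For $W,u>0$,
$$\mathbb P\big(|Z|\ge\sqrt{2Wu}+2bu/3,\ \langle Z\rangle\le W\big)\le2e^{-u}.$$

**Lemma A.2.** Let $Y_1,\dots,Y_n$ be adapted to a filtration $(\mathcal G_j)$. Suppose that
$$|Y_j|\le\bar y,\qquad|\mathbb E[Y_j\mid\mathcal G_{j-1}]|\le\eta\bar y,\qquad\mathbb P\Big(\sum_jY_j^2>y^2\Big)\le\eta.$$
Then, for $u\ge1$, we have $\mathbb P(|\sum_jY_j|>4uy)\le2e^{-u}+\eta(1+2n\bar y/y)$.

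*Proof.* Let $\tilde Y_j$ be $Y_j$ clipped to $[-y,y]$, and let $a_j=\mathbb E[\tilde Y_j\mid\mathcal G_{j-1}]$. Then $\mathbb E|a_j|\le2\eta\bar y$. Outside an event of probability $\eta(1+2n\bar y/y)$, we therefore have $\sum_j|a_j|\le y$, $\sum_jY_j^2\le y^2$ and $\tilde Y_j=Y_j$ for all $j$.

For $\lambda=\pm1/(2y)$, the products $\prod_j(1+\lambda\tilde Y_j)e^{-\lambda a_j}$ are nonnegative supermartingales. Each ends above $e^u$ with probability at most $e^{-u}$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, on the remaining event $\lambda\sum_jY_j\le u+\frac14+\frac12$ for both signs. ∎

**Lemma A.3.** There is an event $\mathcal E$, determined by the trajectory and of probability at least $1-2\delta_0$, on which the following hold for all intervals $I\subseteq\mathcal I$ and all states $s$.

(a) If $|I|\ge\ell$, at least $\mu_{\min}|I|/2$ indices $i\in I$ have $s_i=s$.

(b) For $\phi\in\{\xi,\chi\}$, $\ \big(\sum_{i\in I,\,s_i=s}\phi_i\big)^2\le C\iota\sum_{i\in I,\,s_i=s}v_i$.

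(c) If $|I|\le\tau$, then $\sum_{i\in I}v_i$ and $\|\Xi_I\|_\infty$ are both at most $C\iota\Lambda/H$.

*Proof.* (a) Split $I$ into residue classes modulo $\tau$. Each class has at least $0.9|I|/\tau$ indices after its first. By (6), each of these is a visit to $s$ with probability at least $0.9\mu_{\min}$, conditionally on the earlier states of the class. By the Chernoff bound, the class has fewer than $\mu_{\min}|I|/(2\tau)$ visits with probability at most $e^{-cC_1\iota}$. A union bound over at most $n^3|\mathcal S|$ cases costs at most $\delta_0$ when $C_1$ is large.

(b) Take $\phi\in\{\xi,\chi/7\}$. Then $\phi_i^2\le v_i$ and $\mathbb E[\phi_i^2\mid s_i]\le2v_i$. Let $F$ and $W$ be the sums of $\phi_i$ and of $v_i$ over $\{i\in I:s_i=s\}$. As in Bercu and Touati (2008), the inequality $e^{z-z^2/2}\le1+z+z^2/2$ and successive conditioning give
$$\mathbb E\exp\big(\lambda F-\tfrac32\lambda^2W\big)\le1\qquad(\lambda\in\mathbb R).$$
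Hence $\lambda F\le\frac32\lambda^2W+u$ with probability at least $1-e^{-u}$.

Either $F=W=0$ or $W\in[1/H,6n]$. There is a fixed set of $O(\iota)$ integers $j$ such that, in the second case, $2^j\sqrt W\in[1,2]$ for one of them. Using $\lambda=\pm2^j\sqrt u$ for all these $j$ gives $|F|\le4\sqrt{uW}$. The same argument applies to the sums over all $i\in I$. With $u=C\iota$, a union bound over both kinds of sums costs at most $\delta_0$.

(c) Let $W=\sum_{i\in I}v_i$. Sum (7) over $I$ and apply (3) with $V=V^\pi$. The sum of the right side of (3) telescopes to at most $1+|I|/H$. Thus
$$W\le2+3|I|/H+C\sqrt{\iota W},$$
and so $W\le C(\iota+\tau/H)\le C\iota\Lambda/H$. By (b), $\|\Xi_I\|_\infty\le C\sqrt{\iota W}\le C\iota\Lambda/H$. ∎

**Lemma A.4.** Suppose that $N\ge\ell$ or $\alpha\ell\mu_{\min}\le1$. On $\mathcal E$, for $0\le t\le k\le T$ and all $i$,
$$\|\Gamma_{k,t}\|_\infty\le2e^{-(k-t)/(4m)},\qquad\alpha\|p_t\|_1\le10\beta_K,\qquad\|\bar p_i\|_1\le10\beta_*,$$
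$$\Omega:=\sum_{i\in\mathbb Z}\|\bar p_{i+1}-\bar p_i\|_1\le20H\min\Big\{\alpha,\frac1{\mu_{\min}N}\Big\}\le20H\beta_N.$$

*Proof.* Put $a_t(s)=\alpha N_t(s)/N$. Row $s$ of $A_t$ sums to $1-a_t(s)/H$. If $N\ge\ell$, Lemma A.3(a) gives $\|A_t\|_\infty\le1-1/(2m)$, and the first claim follows.

Suppose instead that $\alpha\ell\mu_{\min}\le1$. The vectors $y_j=\Gamma_{j,t}\mathbf 1\in[0,1]^{\mathcal S}$ satisfy
$$y_{j+1}(s)-\gamma\le(1-a_j(s))(y_j(s)-\gamma).$$
The sum $\sum_{j=t}^{t+\ell-1}N_j(s)$ counts the visits to $s$ in $N$ intervals of length $\ell$. Hence $\sum_{j=t}^{t+\ell-1}a_j(s)\ge\alpha\ell\mu_{\min}/2$ whenever $t+\ell\le T$, and
$$\|\Gamma_{t+\ell,t}\|_\infty\le\gamma+(1-\gamma)e^{-\alpha\ell\mu_{\min}/2}\le1-\frac\ell{4m}.$$
Since $\ell\le m$, iterating proves the first claim.

Summing that claim gives $\|p_t\|_1\le\min\{1,10m/K\}$ and $\sum_t\|p_t\|_1\le10m$. These imply the second and third claims.

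Finally, $\Omega=\frac\alpha N\sum_i\|p_{i+N}-p_i\|_1$. This is at most $20\alpha m/N$, and also at most $\alpha\sum_t\|p_t-p_{t-1}\|_1$. For $1\le t\le T$,
$$p_{t-1}=A_t^\top p_t+K^{-1}1\{t\in\mathcal K\}e_x.\tag{8}$$
Therefore $\sum_t\|p_t-p_{t-1}\|_1\le\|p_0\|_1+1+2\sum_iq_i\le4H$, by Lemma 3.2. ∎

### A.3 Proofs of Lemmas 3.1 and 3.2

Each $V_{t+1}(s)$ is a convex combination of $V_t(s)$ and targets $r_{i+1}+\gamma V_t(s_{i+1})$. By induction, all of these lie in $[-1,1]$.

By convexity, $(r_{i+1}+\gamma V(s_{i+1}))^2\le1-\gamma+\gamma V(s_{i+1})^2$. Subtracting $V(s_i)^2$ from both sides gives (3).

For $k>u$, telescoping gives
$$\sum_{t=u}^{k-1}\Gamma_{k,t+1}(y_{t+1}-A_ty_t)=y_k-\Gamma_{k,u}y_u\le\mathbf 1.$$
Take coordinate $x$, sum over $k\in\mathcal K$ with $k>u$, and divide by $K$ to obtain (5). For $u=0$ and $y_t\equiv y$, inequality (5) reads $\sum_iq_i(y(s_i)-\gamma y(s_{i+1}))\le1$. The choice $y=\mathbf 1$ gives $\sum_iq_i\le H$. The choice $y=\mathbf 1-(V^\pi)^2$, together with (3), gives the last claim. ∎

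### A.4 Proof of Lemma 3.3

Condition on the trajectory and $V_0$, so that $A_t$ and $p_t$ are deterministic. Let $\mathbb E_t$ also condition on the mini-batches before step $t$. Then $Z$ is a sum of $LT$ martingale differences, each bounded by $4\alpha\rho/L$.

For $I$ uniform on $B_t$, let $D_s=1\{s_I=s\}d_I(V_t)$. Denote its conditional mean by $g_t(s)$ and its conditional variance by $\nu_t(s)$. If $D'$ is an independent copy of $D$, then $D-D'$ has at most two nonzero entries. Hence
$$\operatorname{Var}_t(p_t^\top D)=\tfrac12\mathbb E_t\big(p_t^\top(D-D')\big)^2\le2\sum_sp_t(s)^2\nu_t(s).$$
It follows that $\langle Z\rangle\le(2\alpha\rho/L)\sum_ta_t$, where $a_t=\alpha p_t^\top\nu_t$.

Let $\psi_t=\mathbf 1-V_t^2$. Inequality (3) and a direct expansion give
$$A_t\psi_t\le\psi_t-\alpha(\nu_t+g_t^2)-2\alpha V_tg_t,$$
$$\mathbb E_t\psi_{t+1}=\psi_t-2\alpha V_tg_t-\alpha^2g_t^2-\alpha^2\nu_t/L.$$
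Therefore $\mathbb E_t\psi_{t+1}-A_t\psi_t\ge\alpha(1-\alpha/L)\nu_t\ge\alpha\nu_t/2$. By (5), $\mathbb E_k\sum_{t\ge k}a_t\le2$ for every $k$.

We now use Khas'minskii's moment argument. Since the $a_t$ are nonnegative and adapted, successive conditioning gives
$$\mathbb E\Big(\sum_ta_t\Big)^j\le j!\sum_{t_1\le\dots\le t_j}\mathbb E[a_{t_1}\cdots a_{t_j}]\le j!\,2^j.$$
Thus $\mathbb E\exp(\sum_ta_t/4)\le2$, and $\sum_ta_t\le4u$ with probability at least $1-2e^{-u}$. Lemma A.1 with $W=8u\alpha\rho/L$ finishes the proof, because $\alpha\rho/L\le1$. ∎

### A.5 Proof of Lemma 3.4

The variable $X$ is the averaged error of the recursion $U_{t+1}=U_t+\alpha\Delta_t(U_t)$ started at $V^\pi$. This recursion stays in $[-1,1]^{\mathcal S}$, so $|X|\le2$ always. Steps 1 to 3 take place on $\mathcal E$.

**Step 1: a pathwise inequality.** For an interval $J\subseteq\mathcal I$, put
$$X_J=\sum_{i\in J}q_i\xi_i,\qquad Q_J=\sum_{i\in J}q_iv_i,\qquad\Omega_J=\|\bar p_{\min J}\|_1+\sum_{i,\,i+1\in J}\|\bar p_{i+1}-\bar p_i\|_1.$$
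Split each level set $\{i\in J:\bar p_i(s)>z\}$ into maximal intervals and integrate over $z>0$. This represents $\bar p_i(s)$ on $J$ as $\sum_Ic_{s,I}1\{i\in I\}$ with $c_{s,I}\ge0$. Each such interval starts at $\min J$ or at an upward step, so $\sum_{s,I}c_{s,I}\le\Omega_J$. Lemma A.3(b) and the Cauchy–Schwarz inequality now yield
$$\Big(\sum_{i\in J}q_i\phi_i\Big)^2\le C\iota\,\Omega_JQ_J,\qquad\phi\in\{\xi,\chi\}.\tag{9}$$

Since $\bar p_{-N}=0$, we have $\Omega_{\mathcal I}\le\Omega$. By (7), Lemma 3.2 and (9), $Q_{\mathcal I}\le3+C\sqrt{\iota\Omega Q_{\mathcal I}}$. Hence
$$Q_{\mathcal I}\le C(1+\iota\Omega).\tag{10}$$
Combining (9), (10) and $|X|\le2$ gives $|X|\le C\sqrt{\iota\Omega}$. With Lemma A.4, this proves statement 2).

For statement 1), we may assume
$$\iota^2\Lambda\beta_N\le c_0\tag{11}$$
for a small universal $c_0$, since otherwise $|X|\le2$ suffices. Under (11), either $\beta_N=\alpha$ and $\alpha\ell\mu_{\min}\le1$, or $\beta_N=H/(\mu_{\min}N)$ and $N\ge\ell$. So Lemma A.4 applies, and (10) gives $Q_{\mathcal I}\le C$.

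**Step 2: deleting a block.** Partition $\mathcal I$ into consecutive blocks of length $\tau$, the last possibly shorter. For a block $b$ with first index $a$, let $b^+=\{a,\dots,a+2\tau-1\}$ and $q(b^+)=\sum_{i\in b^+}q_i$.

Define $A_t^b$ by omitting the terms $i\in b^+$ from the sum in $A_t$. These matrices are again nonnegative with row sums at most one. Let $p_t^b$ and $\bar p_i^b$ be the corresponding weights, and put $Y_b=(\bar p_a^b)^\top\Xi_b$. By (8),
$$p_{t-1}-p_{t-1}^b=(A_t^b)^\top(p_t-p_t^b)+(A_t-A_t^b)^\top p_t,$$
and the last terms satisfy $\sum_t\|(A_t-A_t^b)^\top p_t\|_1\le2q(b^+)$. Hence $\max_t\|p_t-p_t^b\|_1\le2q(b^+)$.

If $N\ge\ell$, the deletion removes at most $2\tau\le\mu_{\min}N/4$ visits from a buffer. Then $\|A_t^b\|_\infty\le1-1/(4m)$, and so $\sum_t\|p_t-p_t^b\|_1\le8m\,q(b^+)$. In both cases allowed by (11), we conclude that
$$\|\bar p_a-\bar p_a^b\|_1\le8\beta_N\,q(b^+).$$

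Summation by parts gives
$$X_b-\bar p_a^\top\Xi_b=\sum_{i,\,i+1\in b}(\bar p_{i+1}-\bar p_i)^\top\Xi_{b\cap(i,\infty)}.$$
Since $\sum_bq(b^+)\le2H$, Lemma A.3(c) implies
$$\sum_b|X_b-Y_b|\le\frac{C\iota\Lambda}H(\Omega+16H\beta_N)\le C\iota\Lambda\beta_N.\tag{12}$$

**Step 3: the sum of squares.** Merge the blocks into consecutive groups $J_1,J_2,\dots$ of $\lceil N/\tau\rceil$ blocks each, the last possibly smaller.

If $N>\tau$, each group has length at most $2N$. Recall that $\bar p_{i+1}-\bar p_i=\frac\alpha N(p_{i+N}-p_i)$. With $a=\min J$, this gives
$$\Omega_J\le2\|\bar p_a\|_1+2\|\bar p_{a+N}\|_1+\|\bar p_{a+2N}\|_1\le50\beta_*.$$
By (9), $\sum_JX_J^2\le C\iota\beta_*Q_{\mathcal I}\le C\iota\beta_*$.

If $N\le\tau$, each group is a single block, and $Q_J\le C\beta_*\iota\Lambda/H$ by Lemma A.3(c). By (9) and (11),
$$\sum_JX_J^2\le C\iota\big(\beta_*Q_{\mathcal I}+\Omega\max_JQ_J\big)\le C\iota\beta_*(1+\iota\Lambda\beta_N)\le C\iota\beta_*.$$

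Let $Y_J=\sum_{b\subseteq J}Y_b$. In either case, (12) shows that on $\mathcal E$,
$$\sum_JY_J^2\le y^2,\qquad y:=C\big(\sqrt{\iota\beta_*}+\iota\Lambda\beta_N\big).\tag{13}$$

**Step 4: an approximate martingale in reverse time.** This step is not restricted to $\mathcal E$. Let $\mathcal H_b=\sigma(O_i:i\notin b^+)$. The vector $\bar p_a^b$ and the states $s_a,s_{a+2\tau}$ are $\mathcal H_b$-measurable.

Given $\mathcal H_b$, the law of $(O_a,\dots,O_{a+\tau-1})$ has density
$$P^\tau(s_{a+\tau},s_{a+2\tau})\big/P^{2\tau}(s_a,s_{a+2\tau})$$
with respect to its law given $s_a$ alone. By (6), this density is within $3\delta_0$ of one. Under the latter law, $\Xi_b$ has mean zero. Since $\|\bar p_a^b\|_1\le\alpha$, we obtain
$$|Y_b|\le2\alpha|b|,\qquad|\mathbb E[Y_b\mid\mathcal H_b]|\le6\delta_0\alpha|b|.$$

The variable $Y_{J_j}$ is measurable with respect to $\mathcal G_j=\sigma(O_i:i>\min J_j-N)$. Every full group has length at least $\max\{N,\tau\}$, so $\mathcal G_{j+3}\subseteq\mathcal H_b$ for all $b\subseteq J_j$.

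Fix a residue of $j$ modulo three, and list the corresponding $Y_{J_j}$ in decreasing order of $j$. By (13), Lemma A.2 applies to this list with $\bar y=2\alpha n$ and $\eta=3\delta_0$. Moreover $\bar y/y\le2n^2$, because $y\ge\beta_N\ge\alpha/n$.

Take $u=10\iota$ and a union bound over the three residues, all states $x$ and the complement of $\mathcal E$. Outside an event of probability $53n^3|\mathcal S|\delta_0\le\delta/4$, both (12) and $|\sum_JY_J|\le120\iota y$ hold. This proves statement 1). ∎

### A.6 Proofs of Theorem 3.5, Corollary 3.6 and Theorem 3.7(1)–(2)

Statement 1) of Theorem 3.5 is trivial unless (11) holds, and in statement 2) we have $N\ge\ell$. So we may use Lemma A.4.

On $\mathcal E$, the first term of (4) is at most $\frac2K\sum_{k\in\mathcal K}e^{-k/(4m)}\|V_0-V^\pi\|_\infty$ in absolute value, and $\alpha\rho\le10\beta_K$. Apply Lemma 3.3 with $u=\iota$ to every state, and apply Lemma 3.4. The total failure probability is at most $2\delta_0+4|\mathcal S|e^{-\iota}+\delta/4\le\delta$. This proves Theorem 3.5.

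For $K=1$ we have $\beta_K=\alpha$, and the same argument gives Theorem 3.7(1)–(2) when $\alpha\le L/2$. When $\alpha>L/2$, those bounds exceed $2$ for large $C$ and hold trivially.

In Corollary 3.6 we may assume $H\le\mu_{\min}T$, since otherwise the bound exceeds $2$. The transient is then at most $40H/(\mu_{\min}T)\le40\sqrt{H/(\mu_{\min}T)}$. Use Theorem 3.5(2) under the first condition on $N$, and Theorem 3.5(1) under the second. ∎

### A.7 Proof of Theorem 3.7(3)

Put $\lambda=\sqrt{\alpha\iota}\ge\alpha$. We may assume $\lambda\le1/10$, since otherwise the claim is trivial. Let $V_t'$ be the iterate started at $V^\pi$. Then
$$V_T-V^\pi=\Gamma_{T,0}(V_0-V^\pi)+(V_T'-V^\pi).$$

Both parts are handled with one potential. Let $x_t\in\mathbb R^{\mathcal S}$ be a sequence in which step $t$ changes only coordinate $s_t$. For a function $f$, put
$$\Phi_t=\sum_sf(x_t(s))-\alpha f(x_t(s_t)).$$
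With $z=x_t(s_t)$, $z'=x_t(s_{t+1})$ and $z^+=x_{t+1}(s_t)$,
$$\Phi_{t+1}-\Phi_t=\begin{cases}f(z^+)-(1-\alpha)f(z)-\alpha f(z'),&s_{t+1}\ne s_t,\\(1-\alpha)\big(f(z^+)-f(z)\big),&s_{t+1}=s_t.\end{cases}\tag{14}$$

**Noise.** Let $\psi=\mathbf 1-(V^\pi)^2$ and $W=V^\pi+\lambda(2\psi+3\cdot\mathbf 1)$. Put $D_t=d_t(W)$ and
$$\eta_t=\lambda\big(1-4\lambda V^\pi(s_t)\big)\xi_t.$$
The $\eta_t$ are martingale differences with $|\eta_t|\le1/2$ and $\eta_t^2\le2\lambda^2\xi_t^2$. By (3),
$$\lambda D_t+3\lambda^2/H\le\eta_t-\eta_t^2\le\log(1+\eta_t).\tag{15}$$

Take $x_t=V_t'-W$ and $f(z)=e^{\theta z}$, where $\theta=(1-\alpha)\lambda/\alpha$. Then $z^+=(1-\alpha)z+\alpha\gamma z'+\alpha D_t$.

If $s_{t+1}\ne s_t$, convexity gives
$$f(z^+)\le(1-\alpha)f(z)e^{\lambda D_t}+\alpha\gamma f(z')+\alpha(1-\gamma).$$
If $s_{t+1}=s_t$, then $z^+=(1-\alpha/H)z+\alpha D_t$, and convexity gives
$$f(z^+)\le f(z)e^{\kappa\lambda D_t}+\frac\alpha H,\qquad\kappa=\frac{1-\alpha}{1-\alpha/H}\in[1-\alpha,1].$$
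In this case $|D_t|=|r_{t+1}-(1-\gamma)W(s_t)|\le3/H$, so $\kappa\lambda D_t\le\lambda D_t+3\lambda^2/H$.

In both cases, (14) and (15) yield
$$\Phi_{t+1}-\Phi_t\le(1-\alpha)f(z)\eta_t+1.$$
The factor $f(z)$ is known before transition $t$, and $x_0\le0$. Hence $\mathbb E\Phi_T\le|\mathcal S|+T$.

Also $\Phi_T\ge\frac12\max_sf(x_T(s))$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\max_s(V_T'-V^\pi)(s)\le5\lambda+\frac1\theta\log\frac{8(|\mathcal S|+T)}\delta\le C\lambda.$$
Negating the rewards gives the bound from below.

**Initial error.** Now take $x_t=\Gamma_{t,0}(V_0-V^\pi)$ and $f(z)=z^2$. With $g=\gamma z'-z$, we have $z^+=z+\alpha g$ and
$$(z^+)^2=(1-\alpha)z^2+\alpha\gamma^2z'^2-\alpha(1-\alpha)g^2.$$
Since $\alpha\le1/2$ and $z^2\le2z'^2+2g^2$, both cases of (14) give
$$\Phi_{t+1}-\Phi_t\le-\frac\alpha4\Big(\frac{z'^2}H+g^2\Big)\le-\frac{\alpha z^2}{16H}-\frac{\alpha g^2}8.$$

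Let $\Phi_t'=\sum_sh(s_t,s)x_t(s)^2$, and let $\mathbb E_t$ condition on the history up to $s_t$. We have
$$\Phi_{t+1}'=\sum_sh(s_{t+1},s)x_t(s)^2+h(s_{t+1},s_t)\big((z^+)^2-z^2\big),$$
and $(z^+)^2-z^2\le z^2+2\alpha g^2$. By (2),
$$\mathbb E_t\Phi_{t+1}'-\Phi_t'\le-\|x_t\|_2^2+\frac{2z^2}{\mu_{\min}}+2\alpha t^{\rm hit}\,\mathbb E_tg^2.$$

Put $\omega=1/(32(m+t^{\rm hit}))$ and $\Psi_t=\Phi_t+\omega\Phi_t'$. Then $\frac12\|x_t\|_2^2\le\Psi_t\le2\|x_t\|_2^2$, and the two drift bounds give
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\omega\|x_t\|_2^2\le(1-\omega/2)\Psi_t.$$
Hence $\mathbb E\|x_T\|_2^2\le4e^{-\omega T/2}\|x_0\|_2^2$. Markov's inequality at level $\delta/2$ gives the first term of the claimed bound. ∎

### A.8 Proof of Theorem 3.9

**Statement 1): the two processes.** Let $\mathcal S=\{1,2\}$, $\mu=(\mu_0,1-\mu_0)$ and $r_{i+1}=1\{s_i=1\}/H$. For $j\in\{0,1\}$ and $\kappa\in(0,1]$, put
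$$P_j=(1-u_j)I+u_j\mathbf 1\mu^\top,\qquad u_j=(1+j\kappa)/H.$$
Both chains are reversible, with stationary law $\mu$ and $t^{\rm mix}\le2H$. Their value functions are
$$V^j=\mu_0\mathbf 1+\frac{e_1-\mu_0\mathbf 1}{1+\gamma(1+j\kappa)}.$$
Hence $D:=\|V^0-V^1\|_\infty=V^0(1)-V^1(1)\ge\kappa/16$.

The bound $\mathrm{KL}(\mathrm{Ber}((1+\kappa)a)\,\|\,\mathrm{Ber}(a))\le\kappa^2a/(1-a)$ shows that each stationary transition contributes at most $3\kappa^2\mu_0/H$ to the divergence between the two trajectory laws. With $\kappa=40\epsilon$, Le Cam's two-point method then shows that every estimator needs order $n_\epsilon$ transitions, as stated in Section 3.8.

**The term $\beta_N$.** Fix $k$, and let $M=\lceil m\rceil$ and $k'=k+M$. Define
$$Z_j=\Big[\alpha\sum_{t=k}^{k'-1}\Gamma_{k',t+1}\Delta_t(V^j)\Big](1),\qquad G=1-(\Gamma_{k',k}\mathbf 1)(1)\in[0,1].$$
These are fixed functions of fewer than $N+M$ consecutive transitions. The two laws of those transitions have divergence at most $9\kappa^2/\beta_N$. By Pinsker's inequality, their total variation distance is at most $3\kappa/\sqrt{\beta_N}$.

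The sequence $U_t=\mathbb E[V_t\mid\text{trajectory}]$ satisfies $U_{t+1}=U_t+\alpha\Delta_t(U_t)$. Thus $Z_j=[U_{k'}-V^j-\Gamma_{k',k}(U_k-V^j)](1)$, and under process $j$,
$$\mathbb E_j|Z_j|\le\mathbb E_j\|V_{k'}-V^j\|_\infty+\mathbb E_j\|V_k-V^j\|_\infty.\tag{16}$$
Also $Z_1-Z_0=[(I-\Gamma_{k',k})(V^0-V^1)](1)\ge DG$ on every trajectory. Integrating against the minimum of the two laws gives
$$\mathbb E_0|Z_0|+\mathbb E_1|Z_1|\ge D\big(\mathbb E_0G-3\kappa/\sqrt{\beta_N}\big).\tag{17}$$

It remains to bound $\mathbb E_0G$ from below. Let $c_i=\frac\alpha N|\{k\le t<k':i\in B_t\}|$, so that $c_i\le\alpha$ and $\sum_ic_i=\alpha M$. Put
$$F=\sum_{t=k}^{k'-1}\big(1-A_t(1,1)\big)=\sum_lc_l\,1\{s_l=1\}\Big(\frac1H+\gamma1\{s_{l+1}=2\}\Big).$$
Since $A_t(1,1)\ge1/2$, we have $\Gamma_{k',t+1}(1,1)\ge e^{-2F}$ for $k\le t<k'$. Therefore
$$G=\sum_{t=k}^{k'-1}[\Gamma_{k',t+1}(I-A_t)\mathbf 1](1)\ge\frac{e^{-2F}}H\sum_ic_i1\{s_i=1\}.$$
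By reversibility, $P_0^l(1,1)\le\mu_0+\gamma^l$ and $P_0(2,1)=\mu_0/H$,
$$\mathbb E_0[F\mid s_i=1]\le\frac2H\sum_lc_l\big(\mu_0+\gamma^{|l-i|}\big)\le6.$$
Jensen's inequality now gives $\mathbb E_0G\ge e^{-12}\alpha M\mu_0/H\ge e^{-12}$.

Choose $\kappa=e^{-12}\sqrt{\beta_N}/6$. By (16) and (17), one of the two processes has $\limsup_k\mathbb E\|V_k-V^\pi\|_\infty\ge c\sqrt{\beta_N}$.

**The term $\alpha/L$.** If $N\le320H/\mu_0$, then $\beta_N\ge\alpha/320$, and the previous bound already proves the statement. So assume $N>320H/\mu_0$ and use process $0$. We may also assume that $\mathbb E\|V_t-V^\pi\|_\infty^2\le10^{-4}$ for all large $t$, since otherwise there is nothing to prove.

For large $k$ and $k\le t<k'$, each of the following events has probability at least $0.9$.

- $V_t(1)-V_t(2)\ge1/3$. This follows from $V^0(1)-V^0(2)\ge1/2$ and Markov's inequality.
- $F\le40$. This follows from $\mathbb EF\le4$.
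- The buffer $B_t$ contains at least $N\mu_0/(4H)$ transitions $1\to y$, for both $y=1$ and $y=2$. Each count has mean $N\mu_0P_0(1,y)\ge N\mu_0/(2H)$. Summing the geometrically decaying covariances bounds its variance by the mean times $1+2HP_0(1,y)$. Chebyshev's inequality then gives total failure probability at most $32H/(N\mu_0)$.

Take the weights $p_t$ with $T=k'$, $K=1$ and $x=1$, and let $I$ be uniform on $B_t$. On the intersection of the three events, $p_t(s_I)d_I(V_t)$ takes two values at distance at least $e^{-80}/4$, each with probability at least $\mu_0/(4H)$. Its conditional variance is therefore at least $c\mu_0/H$. By orthogonality of martingale differences,
$$\mathbb E\big(V_{k'}(1)-V^\pi(1)\big)^2\ge\mathbb E\big(V_{k'}(1)-U_{k'}(1)\big)^2\ge c\,M\,\frac{\alpha^2}L\,\frac{\mu_0}H\ge c\,\frac\alpha L.$$
Selecting the process that corresponds to the larger of $\alpha/L$ and $\beta_N$ proves statement 1).

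**Statement 2).** Let the states be independent and uniform on $\{1,2\}$, and let $\gamma=0$. Set $r_{i+1}=1$ if $s_{i+1}=2$, and $r_{i+1}=-1$ otherwise. Then $V^\pi=0$ and
$$\mathbb EV_k(1)=\frac\alpha N\sum_{t=0}^{k-1}\sum_{i\in B_t}\mathbb E\big[1\{s_i=1\}\,r_{i+1}\Pi_t\big],\qquad\Pi_t=\prod_{u=t+1}^{k-1}\Big(1-\frac{\alpha N_u(1)}N\Big).$$

Write $l=k-1-t$ and $j=i+N-t\in\{1,\dots,N\}$. Changing $s_{i+1}$ from $2$ to $1$ affects exactly $\min\{l,j\}$ factors of $\Pi_t$, and multiplies each by at most $1-\alpha/N$. Since $\Pi_t\ge(1-\alpha)^l$, the corresponding expectation is at least
$$\frac14(1-\alpha)^l\Big(1-\Big(1-\frac\alpha N\Big)^{\min\{l,j\}}\Big)\ge(1-\alpha)^l\,\frac{\alpha\min\{l,j\}}{8N}.$$
All these terms are nonnegative. Keeping those with $1/\alpha\le l\le2/\alpha$ and $j\ge N/2$ gives $\mathbb EV_k(1)\ge c\min\{\alpha,1/N\}\ge c\beta_N/2$. ∎
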